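# On Learning Invariant Representation When There Is No Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant representations are known to be costly when label distributions differ across domains. Algorithms, however, align samples, and samples differ even when domains do not. We determine the cost of aligning $k$ samples of size $n$ drawn from a single distribution. Existing lower bounds on this cost vanish as $n\to\infty$. We show that the cost itself does not, for any model of finite VC dimension $d$. For thresholds on a line, the expected error of the best aligned classifier tends to $2/\pi-1/2\approx13.7\%$. For large $d$ we give the optimal lower bound, of order $1/(d\log d)$, with its constant. For halfspaces with Gaussian inputs in $\mathbb R^p$, the error is asymptotically $\chi^2_{k-1}/(6\sqrt6\,p)$, where the constant comes from the ground state of a spin glass. Finally, if an encoder class induces $O(N^d)$ partitions of $N$ points, then every exactly aligned encoder concentrates on at most $1+2d/(k-1)$ values. The factor $2$ is sharp.

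## 1 Introduction

A standard approach to domain adaptation is to learn features whose distribution is the same in the source and the target. Zhao et al. (2019) showed that this can be harmful: if the label distributions differ, every classifier built on such features has a positive joint error. They also observed that target accuracy declines when alignment is over-trained, and they connected this decline to their lower bound.

Their lower bound is stated for the underlying distributions. Their generalization upper bound, like the algorithms it describes, uses the divergence between the *empirical* distributions. The difference matters most in the easiest adaptation problem, where source and target coincide. Every representation is then invariant, but a typical one is not invariant on the samples. This leads to the following question:

> *If the domains are identical, does it cost anything to align their samples? If so, does the cost disappear with enough data?*

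One might expect it to disappear, since the label frequencies of two samples differ by only about $n^{-1/2}$. It does not. A shared encoder can cancel this difference only by finding regions of the input space where the samples happen to differ in the opposite direction. Those differences are also of order $n^{-1/2}$. The sample size therefore cancels, and a fixed fraction of the population must be misclassified.

We first exhibit this effect in one dimension. We then prove it for every class of finite VC dimension, with the best possible constant, and compute the asymptotic cost for halfspaces. Finally, we show that a model can satisfy at most two alignment constraints per degree of freedom. Beyond that threshold, aligned representations collapse.

## 2 Preliminary

**Notations.** A domain is a distribution $\mathcal D$ on $\mathcal X$ with a labeling function $f:\mathcal X\to\{0,1\}$. For binary functions $c,c'$, write
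$$\mathcal D(c)=\Pr\nolimits_{\mathcal D}(c=1),\qquad \rho(c,c')=\Pr\nolimits_{\mathcal D}(c\ne c'),\qquad \varepsilon(c)=\rho(c,f).$$
Let $\mathcal G$ be a class of encoders $g:\mathcal X\to\mathcal Z$, let $\mathcal H$ be a class of binary heads on $\mathcal Z$, and let $\mathcal C=\{h\circ g\}$. The distribution induced by $g$ is $\mathcal D^g$, and $d_{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}|P(h)-Q(h)|$. Hats denote empirical quantities, $|\cdot|$ is the Euclidean norm, and $t_+=\max(t,0)$. We make the usual measurability assumptions of empirical process theory.

### 2.1 Problem Setup

We observe $k\ge2$ independent samples of size $n$ from $\mathcal D$, with empirical distributions $\widehat{\mathcal D}_1,\dots,\widehat{\mathcal D}_k$. When $k=2$ we call them $\widehat{\mathcal D}_S$ and $\widehat{\mathcal D}_T$. We assume that $f\in\mathcal C$ and $0<\mathcal D(f)<1$. Thus there is no shift of any kind, and the optimal joint error is zero.

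**Definition 2.1.** The *imbalance* of a classifier $c$ is the vector
$$b_n(c)=\sqrt n\,\Big(\widehat{\mathcal D}_i(c)-\frac1k\sum_{j}\widehat{\mathcal D}_j(c)\Big)_{i=1}^k .$$
The *price of alignment* at tolerance $\theta\ge0$ is
$$\varepsilon_n^*(\theta)=\inf\{\varepsilon(c):c\in\mathcal C,\ |b_n(c)|\le\theta\},\qquad \inf\emptyset:=1.$$

If $d_{\mathcal H}(\widehat{\mathcal D}_i^g,\widehat{\mathcal D}_j^g)\le\tau$ for all $i,j$, then $|b_n(h\circ g)|\le\tau\sqrt{nk}/2$ for every $h\in\mathcal H$. A lower bound on $\varepsilon_n^*$ therefore applies to every algorithm that aligns the samples, even one that knows $\mathcal D$ and $f$.

The vector $b_n(f)$ is the rescaled empirical label shift. By the central limit theorem,
$$|b_n(f)|^2\ \Rightarrow\ \mathcal D(f)(1-\mathcal D(f))\,\chi^2_{k-1}.\tag{1}$$

Some results let $n\to\infty$ first and then a dimension $d\to\infty$. In these, $U=o_P(1)$ means that $\lim_d\limsup_n\Pr(|U|>\eta)=0$ for every $\eta>0$.

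### 2.2 The Population Lower Bound

Let $d_{\rm JS}$ be the Jensen–Shannon distance, and let $\mathcal D^Y$ denote a label distribution.

**Theorem 2.1 (Zhao et al., 2019).** For any two domains and any $g,h$,
$$\varepsilon_S(h\circ g)+\varepsilon_T(h\circ g)\ge\tfrac12\big(d_{\rm JS}(\mathcal D_S^Y,\mathcal D_T^Y)-d_{\rm JS}(\mathcal D_S^g,\mathcal D_T^g)\big)_+^2 .$$

Under exact invariance, Zhao and Gordon (2022) improved the right side to the total variation distance $d_{\rm TV}(\mathcal D_S^Y,\mathcal D_T^Y)$. This is optimal for unrestricted predictors that know the domain. Applied to our samples, these two bounds are $O_P(1/n)$ and $O_P(1/\sqrt n)$.

## 3 Related Work

The limitations of invariant representations were also identified by Johansson et al. (2019) and Wu et al. (2019). Xian et al. (2023) computed the exact population cost for predictors that know the domain, and Parikh et al. (2026) discuss the consequences for fairness. The population costs in these works arise from a difference between the domains.

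Guarantees for learning with parity constraints commonly allow a slack as large as the sampling error (Woodworth et al., 2017; Agarwal et al., 2018). The qualitative danger of omitting it is familiar in other fields. Consistency of sampled constraints in stochastic programming requires a constraint qualification (Shapiro et al., 2009). Moment equations that are mostly noise give estimators with random limits (Stock and Wright, 2000). To our knowledge, neither the size of this effect for invariant classifiers nor the threshold for collapse has been determined.

Several ideas in our proofs are classical. Lemma 4.1 is a symmetrization argument in the style of Vapnik and Chervonenkis, and the lower bounds use the local modulus of VC classes (see Giné and Koltchinskii, 2006). The moment computations behind Theorem 4.4 parallel those that decide when a Gaussian field hits a point (Kahane, 1985). The rounding in Lemma 4.3 is modeled on the discrete ham sandwich theorem (Matoušek, 2003). Fyodorov and Sommers (2007) studied high-dimensional fields with isotropic increments by the replica method. We use the rigorous ground state formula of Chen and Sen (2017).

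## 4 Theoretical Analysis

We begin with an example, proceed to general classes and to halfspaces, and end with the representation itself. All proofs are in Appendix A.

### 4.1 Identical Domains and Large Samples Are Not Sufficient

Take the source domain of the counterexample of Zhao et al., translated to $[0,1]$, and use it as the target too:
$$\mathcal D=U(0,1),\qquad f(x)=\mathbb I(x>1/2).$$
Let the encoders be $g_t(x)=x-t$ for $t\in[0,1]$, with the single head $h(z)=\mathbb I(z>0)$. The error of $h\circ g_t$ is $|t-1/2|$. The empirical $\mathcal H$-divergence vanishes exactly when the two empirical distribution functions meet at $t$.

**Proposition 4.1.** In this example, with $k=2$ and $0<\delta<1/2$,
$$\lim_{n\to\infty}\Pr(\varepsilon_n^*(0)\le\delta)=\frac4\pi\arctan\sqrt{2\delta},\qquad \lim_{n\to\infty}\mathbb E\,\varepsilon_n^*(0)=\frac2\pi-\frac12 .$$

The two distribution functions converge to each other, but the points where they meet do not become dense.

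**Remark.** Zhao et al. show that separate source and target encoders cannot avoid Theorem 2.1. Here they do help. Centering each sample at its own median aligns the predictions with error $O_P(n^{-1/2})$.

### 4.2 A Lower Bound That Does Not Decay

The mechanism can already be seen at a fixed sample size.

**Lemma 4.1.** Let $k=2$ and let $\mathcal C$ have VC dimension $d$. With probability at least $1-\beta$, all $g,h$ satisfy
$$\widehat\varepsilon_S(h\circ g)+\widehat\varepsilon_T(h\circ g)\ge\frac{n\,\big(d_{\rm TV}(\widehat{\mathcal D}_S^Y,\widehat{\mathcal D}_T^Y)-d_{\mathcal H}(\widehat{\mathcal D}_S^g,\widehat{\mathcal D}_T^g)\big)_+^2}{4\log\big(2(2n+1)^d/\beta\big)} .$$

This has the form of Theorem 2.1, multiplied by about $n/(d\log n)$. The next theorem removes the remaining decay in $n$.

**Theorem 4.1.** Let $\mathcal C$ have VC dimension $d<\infty$, and let $\theta_n\to0$.

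(a) The price stays away from zero: $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr(\varepsilon_n^*(\theta_n)<\delta)=0$.

(b) If $k-1>2d$, then for every $\delta>0$, with probability tending to one, every $c\in\mathcal C$ with $|b_n(c)|\le\theta_n$ is within $\rho$-distance $\delta$ of a constant.

The domains need not be identical for this conclusion. It suffices that they be linearly dependent.

**Corollary 4.1.** Let sample $i$ be drawn from $\mathcal D_i$, whose density with respect to $\mathcal D$ is bounded above and away from zero. Let $r'$ be the dimension of $\{a\in\mathbb R^k:\sum_i a_i\mathcal D_i=0\}$. Then Theorem 4.1(a) holds if $r'\ge1$, and the conclusion of (b) holds if $r'>2d$.

For example, if the domains are mixtures of $s$ fixed subpopulations, then $r'\ge k-s$.

We return to identical domains and determine how small the price can be.

**Theorem 4.2.** Fix $\mathcal D$, $f$, $k$ and $\theta\ge0$. For any classes $\mathcal C_d\ni f$ of VC dimension $d$, as $n\to\infty$ and then $d\to\infty$,
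$$\varepsilon_n^*(\theta)\ \ge\ \frac{(|b_n(f)|-\theta)_+^2-o_P(1)}{2d\log d}.$$
If $\mathcal D$ is atomless and $\theta>0$, there are classes for which equality holds.

**Remark.** By (1), the numerator has a nondegenerate limit. The bound is lowered by enlarging the model, while more data leaves it unchanged.

### 4.3 The Exact Price for Halfspaces

Let $c_w(x)=\mathbb I(\langle w,x\rangle>0)$ for $w\in S^{p-1}$.

**Theorem 4.3.** Let $\mathcal D=N(0,I_p)$ and $\mathcal C=\{c_w\}$. Let $k=o(p)$, and let $\theta\ge0$ depend arbitrarily on $p$. As $n\to\infty$ and then $p\to\infty$,
$$\varepsilon_n^*(\theta)=\frac{\sqrt6}{9p}\,\big(|b_n(f)|-\theta\big)_+^2+o_P(k/p).$$
In particular, for fixed $k$,
$$p\,\varepsilon_n^*(0)\ \Rightarrow\ \frac{\chi^2_{k-1}}{6\sqrt6}.$$

**Comparison with Theorem 2.1.** Let $k=2$, and allow the two rates of positive predictions to differ by $\tau=\theta\sqrt{2/n}$. Up to $o_P(1/p)$, the least error is
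$$\frac{1}{3\sqrt6}\cdot\frac np\cdot\big(d_{\rm TV}(\widehat{\mathcal D}_S^Y,\widehat{\mathcal D}_T^Y)-\tau\big)_+^2 .$$
The squared difference of Zhao et al. thus reappears as an asymptotic equality, multiplied by the number of samples per parameter.

The proof rests on two lemmas. As $n\to\infty$, each unit projection of $b_n(c_w)$ within the zero-sum subspace becomes a Gaussian field $B_1(w)$ with
$$\mathbb E(B_1(w)-B_1(w'))^2=\rho(w,w'):=\angle(w,w')/\pi .$$
The first lemma measures how much imbalance an error budget $\delta$ can cancel.

**Lemma 4.2.** Let $e\in S^{p-1}$, and let $\delta\to0$ as $p\to\infty$. Then
$$\mathbb E\sup_{\rho(w,e)\le\delta}\big(B_1(w)-B_1(e)\big)=(\Gamma+o(1))\sqrt{\delta p},\qquad \Gamma^2=9/\sqrt6 .$$

The second turns a topologically stable zero into exact equality of integer counts.

**Lemma 4.3.** Suppose that any $p$ or fewer sample points are linearly independent. Let $\Delta\subset S^{p-1}$ be compact. Suppose that every continuous map from $\Delta$ to the zero-sum vectors that is uniformly within $p/\sqrt n$ of $w\mapsto b_n(c_w)$ has a zero. Then $b_n(c_w)=0$ for some $w$ in every neighborhood of $\Delta$.

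### 4.4 The Capacity of Aligned Representations

We now allow an arbitrary feature space. Call $g$ *exactly aligned* if $\widehat{\mathcal D}_1^g=\dots=\widehat{\mathcal D}_k^g$. An encoder partitions any finite set of inputs according to its values. Say that $\mathcal G$ has *growth exponent* $d$ if its members induce $O(N^d)$ partitions of any $N$ points.

A binary class of VC dimension $d$ has growth exponent $d$ by Sauer's lemma. A fixed ReLU architecture with $W$ weights has growth exponent $2W$. Indeed, its partition is determined by the signs of $O(N^2)$ polynomials of bounded degree in the weights, and Warren's (1968) bound applies.

**Theorem 4.4.** Let $m,d\ge1$ be integers.

(a) Suppose that $(k-1)m>2d$ and that $\mathcal G$ has growth exponent $d$. For every $\delta>0$, with probability tending to one, every exactly aligned $g\in\mathcal G$ has $m$ values that together carry $\mathcal D^g$-mass at least $1-\delta$.

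(b) Suppose that $(k-1)m<2d$. There are a distribution $\mathcal D$ and a class $\mathcal G$ of growth exponent $d$ such that every $\mathcal D^g$ is uniform on $m+1$ values and
$$\liminf_{n\to\infty}\Pr(\text{some }g\in\mathcal G\text{ is exactly aligned})>0 .$$

**Remark.** An exactly aligned representation is therefore essentially a quantizer with at most $1+\lfloor2d/(k-1)\rfloor$ values. This number is attained whenever $k-1$ does not divide $2d$. On a task with $K$ balanced classes, no head can exceed accuracy $(1+2d/(k-1))/K+o_P(1)$.

**Corollary 4.2.** Consider Gaussian halfspaces in a fixed dimension $p\ge2$. If $k<2p-1$, then $\liminf_n\Pr(\varepsilon_n^*(0)\le\delta)>0$ for every $\delta>0$. If $k>2p-1$, then with probability tending to one no halfspace is exactly aligned.

## 5 Implications for Experiments

We report no experiments, but the results identify when the effect occurs. Let $\mathcal C$ have finite VC dimension, and consider minimizing
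$$\widehat\varepsilon_S(h\circ g)+\lambda_n\,d_{\mathcal H}(\widehat{\mathcal D}_S^g,\widehat{\mathcal D}_T^g).$$

If $\lambda_n=o(\sqrt n)$, the penalty is uniformly $o_P(1)$ and the minimizer is consistent. In particular, a fixed penalty weight is asymptotically harmless.

If $\lambda_n/\sqrt n\to\infty$ and $\mathcal G$ contains a constant map, the minimizer has divergence at most $1/\lambda_n$. By Theorem 4.1 it is inconsistent. The same holds for a hard alignment constraint.

The lower bounds are small for two domains and a large network, so we do not claim that they explain the digit experiments of Zhao et al. They are largest for small models aligned across many domains. They also suggest a control experiment: run the alignment method on random parts of a single dataset. Any loss of accuracy in that run cannot be due to a difference between populations.

## 6 Conclusion and Future Work

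Aligning samples more closely than their sampling noise has a cost that more data does not remove. We found the optimal lower bound on this cost for VC classes, its asymptotic value for halfspaces, and the threshold at which aligned representations collapse.

Three questions remain open. Theorem 4.4 does not cover the boundary case $(k-1)m=2d$. Our sharp constants take $n\to\infty$ before the dimension, and we do not determine how large $n$ must be. Finally, we do not know the price for halfspaces when $k/p$ tends to a constant in $(0,2)$.

## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
- W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.
- Y. Fyodorov, H.-J. Sommers. Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. *Nuclear Physics B*, 2007.
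- E. Giné, V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- F. Johansson, D. Sontag, R. Ranganath. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.
- J.-P. Kahane. *Some Random Series of Functions*. Cambridge, 2nd edition, 1985.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- A. Parikh, E. Petersen, S. Frank, E. Ferrante, M. Ganz, A. Feragen. Is invariance all you need for algorithmic fairness? arXiv:2609.32004, 2026.
- A. Shapiro, D. Dentcheva, A. Ruszczyński. *Lectures on Stochastic Programming*. SIAM, 2009.
- J. Stock, J. Wright. GMM with weak identification. *Econometrica*, 2000.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
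- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.
- Y. Wu, E. Winston, D. Kaushik, Z. Lipton. Domain adaptation with asymmetrically-relaxed distribution alignment. *ICML*, 2019.
- R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023.
- H. Zhao, G. Gordon. Inherent tradeoffs in learning fair representations. *JMLR*, 2022.
- H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representation for domain adaptation. arXiv:1901.09453, 2019.

## A Missing Proofs

Put $r=k-1$, and identify the zero-sum vectors in $\mathbb R^k$ isometrically with $\mathbb R^r$. The letter $C$ denotes constants that may change between lines.

The process $b_n$ is the orthogonal projection of $k$ independent empirical processes. By Lemma B.1, for each fixed VC class we may assume that
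$$\sup_{c\in\mathcal C}|b_n(c)-B(c)|\to0\quad\text{almost surely},\tag{2}$$
where $B=(B_1,\dots,B_r)$ consists of independent $\mathcal D$-Brownian bridges. The lower bounds start from the triangle inequality:
$$\varepsilon_n^*(\theta)<\delta\quad\Longrightarrow\quad |b_n(f)|-\theta\le\sup_{\varepsilon(c)\le\delta}|b_n(c)-b_n(f)|.\tag{3}$$

### Proof of Proposition 4.1

The difference of the empirical distribution functions moves in steps of $\pm1/n$, so it vanishes on any interval where it takes both signs. On $I=[\frac12-\delta,\frac12+\delta]$, the limiting Brownian bridge almost surely either has no zero or takes both signs. By (2), the limiting probability is that of the bridge having a zero in $I$.

Write the bridge as $(1-t)W(t/(1-t))$, with $W$ a Brownian motion. By Lévy's arcsine law, $W$ has a zero in $[a,b]$ with probability $\frac2\pi\arccos\sqrt{a/b}$. The limit is therefore
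$$\frac2\pi\arccos\frac{1-2\delta}{1+2\delta}=\frac4\pi\arctan\sqrt{2\delta}.$$
The mean follows from $\varepsilon_n^*(0)\le1/2$ and $\int_0^1\arctan\sqrt u\,du=\pi/2-1$. ∎

### Proof of Lemma 4.1

Pair the $j$th source point $x_j$ with the $j$th target point $x_j'$, and condition on the unordered pairs. For $\varphi=c-f$, put $a_j=\varphi(x_j)-\varphi(x_j')$. These numbers have independent uniform signs, and
$$\sum_j a_j^2\le2n\big(\widehat\varepsilon_S(c)+\widehat\varepsilon_T(c)\big).$$
The class has at most $(2n+1)^d$ restrictions to the points. Let $L=\log(2(2n+1)^d/\beta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every $c$ satisfies $(\sum_j a_j)^2\le2L\sum_j a_j^2$. Finally, for $c=h\circ g$,
$$\frac1n\Big|\sum_j a_j\Big|\ge d_{\rm TV}(\widehat{\mathcal D}_S^Y,\widehat{\mathcal D}_T^Y)-d_{\mathcal H}(\widehat{\mathcal D}_S^g,\widehat{\mathcal D}_T^g).\qquad∎$$

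### Proof of Theorem 4.1

Let $\omega(t)=\sup_{\rho(c,c')\le t}|B(c)-B(c')|$. By Lemma B.1, $\mathbb E\,\omega(t)\le Cr\sqrt{dt\log(e/t)}$.

(a) By (2) and (3), the upper limit in $n$ is at most $\Pr(|B(f)|\le\omega(\delta))$. This tends to zero with $\delta$, since $B(f)\neq0$ almost surely.

(b) Let $\mathcal C'=\{c\in\mathcal C:\delta\le\mathcal D(c)\le1-\delta\}$. On $\mathcal C'$ the densities of $B(c)$ are uniformly bounded, so $\Pr(|B(c)|\le u)\le Cu^r$. Take a $t$-net of $\mathcal C'$ of size at most $(C/t)^d$, and put $u=\sqrt t\log(1/t)$. Then
$$\Pr\Big(\inf_{\mathcal C'}|B|<u\Big)\le\Pr(\omega(t)>u)+(C/t)^d\,C(2u)^r .$$
As $t\to0$, the first term vanishes by Markov's inequality and the second because $r>2d$. Hence $\inf_{\mathcal C'}|B|>0$ almost surely, and (2) finishes the proof. ∎

### Proof of Corollary 4.1

If $\sum_i a_i\mathcal D_i=0$, then $\sum_i a_i=0$ and
$$\langle a,b_n(c)\rangle=\sum_i a_i\sqrt n\,\big(\widehat{\mathcal D}_i(c)-\mathcal D_i(c)\big).$$
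The projection of $b_n$ onto the space of such $a$ thus converges to an $r'$-dimensional centered Gaussian process. By the density bounds, its modulus satisfies the same estimate as $\omega$ up to a constant, and its covariance at $c$ is at least $\mathcal D(c)(1-\mathcal D(c))I/C$. These are the only properties used in the previous proof, and projection does not increase $|b_n(c)|$. ∎

### Proof of Theorem 4.2

For $a>0$, put $\delta_a=a/(2d\log d)$.

**Lower bound.** Fix $a$ and $\eta\in(0,1)$. Take a net of $\{c:\varepsilon(c)\le\delta_a\}$ at scale $t=\eta^2\delta_a$. On this set $B_1(c)-B_1(f)$ has variance at most $\delta_a$. The Gaussian maximal inequality on the net and the modulus bound of Lemma B.1 give
$$\mathbb E\sup_{\varepsilon(c)\le\delta_a}\big(B_1(c)-B_1(f)\big)\le\sqrt{2\delta_a d\log(C/t)}+C\sqrt{dt\log(e/t)} .$$
As $d\to\infty$, the right side has limit at most $(1+C\eta)\sqrt a$. The supremum is within $O_P(\sqrt{\delta_a})$ of its mean.

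Apply this to $\langle u,B\rangle$ for $u$ in a finite $\eta$-net of $S^{r-1}$, and let $\eta\to0$. We obtain
$$\sup_{\varepsilon(c)\le\delta_a}|B(c)-B(f)|\le\sqrt a+o_P(1).$$
By (3), $\varepsilon_n^*(\theta)<\delta_a$ then implies $|b_n(f)|-\theta\le\sqrt a+o_P(1)$. Since $|b_n(f)|$ is bounded in probability, taking $a$ in a fine finite grid proves the bound.

**Equality.** Enumerate the positive rationals. For each rational $a$ in turn, place $d^2$ cells of mass $\delta_a/d$ inside $\{f=0\}$, all cells being disjoint. Stop after $d$ rationals, or earlier if the next family does not fit. The family for $a$ has total mass $a/(2\log d)$, so every fixed $a$ is included for large $d$. Let $\mathcal C_d$ consist of the functions $f+\mathbb I_A$, where $A$ is a union of at most $d$ cells. Its VC dimension is $d$.

Write $B(c)=W(c)-\mathcal D(c)W(1)$, where $W$ is $\mathbb R^r$-valued white noise. On the cells for $a$, it takes the values $\sqrt{\delta_a/d}\,N_j$ with $N_j$ independent standard Gaussian vectors.

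Fix $v$ with $|v|^2<a$, and put $z=v/\sqrt{d\delta_a}$. Then $|z|^2/2=(|v|^2/a)\log d$. Hence $\Pr(|N_j-z|\le1)\ge d^{-1+\eta}$ for some $\eta>0$ and all large $d$. With probability tending to one, at least $d$ of the $d^2$ cells have this property. The union $A$ of $d$ such cells has mass $\delta_a$ and satisfies
$$B(f+\mathbb I_A)-B(f)=v+O(\sqrt{d\delta_a})+O_P(\delta_a)=v+o_P(1).$$

This holds simultaneously for all $v$ in any fixed finite net of the open ball of radius $\sqrt a$. Since $\theta>0$, for each $\eta'>0$ we get $\varepsilon_n^*(\theta)\le\delta_a$ whenever $|b_n(f)|\le\theta+\sqrt a-\eta'$, outside an event of vanishing probability. A fine finite grid of rational $a$ gives the matching upper bound. ∎

### Proof of Lemma 4.2

Let $\Lambda$ be Lévy's Brownian motion on $\mathbb R^N$, so that $\Lambda(0)=0$ and $\mathbb E(\Lambda(x)-\Lambda(x'))^2=|x-x'|$.

**The sphere.** On $S^{N-1}$, the covariance of $\Lambda$ is $\xi(\langle x,x'\rangle)$, where
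$$\xi(q)=1-\sqrt{\frac{1-q}2},\qquad \xi'(q)=\frac{(1-q)^{-1/2}}{2\sqrt2},\qquad \xi''(q)=\frac{(1-q)^{-3/2}}{4\sqrt2}.$$
The Taylor coefficients of $\xi$ are nonnegative, and $\xi'(q)=q\xi''(q)$ exactly at $q=2/3$.

Fix $\tau\in(2/3,1)$, and let $\zeta$ be a Taylor polynomial of $q\mapsto\xi(\tau q)$. The function $(1-\tau q)^{3/4}$ has a strictly negative second derivative on $[0,1]$, and the Taylor polynomials converge there in $C^4$. Hence $\zeta$ satisfies the hypotheses of Lemma B.3 once its degree is large. As the degree tends to infinity and then $\tau\to1$, the limit in that lemma tends to
$$\frac23\sqrt{\xi''(2/3)}+\int_{2/3}^1\sqrt{\xi''(q)}\,dq=(2+4)\,2^{-5/4}3^{-1/4}=\Gamma .$$

The series $\xi-\zeta$ has nonnegative coefficients. Thus $\Lambda$ is, in law, the sum of independent fields with covariances $\zeta$ and $\xi-\zeta$. The second has variance $v=1-\zeta(1)$ and mean squared increments at most $|x-x'|$. By Dudley's inequality its expected supremum is at most $C\sqrt{Nv\log(e/v)}$. Since $v\to0$ in the above limit,
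$$\mathbb E\sup_{S^{N-1}}\Lambda=(\Gamma+o(1))\sqrt N .$$

**The ball.** The unit ball of $\mathbb R^N$ contains $S^{N-1}$ and is a $1$-Lipschitz image of $S^N$. By Sudakov–Fernique, it has the same asymptotics. By scaling, a ball of radius $t$ has an additional factor $\sqrt t$.

**The cap.** Project $\{\rho(w,e)\le\delta\}$ onto $e^\perp$ and divide by $\pi$. The image is a ball of radius $(1+o(1))\delta$ in $\mathbb R^{p-1}$, and its Euclidean distances are uniformly $(1+o(1))\rho$. Applying Sudakov–Fernique in both directions proves the lemma. ∎

### Proof of Lemma 4.3

In the definition of $b_n(c_w)$, replace $c_w(x)$ by the weight $\min\{1,\langle w,x\rangle_+/\tau\}$. By linear independence and compactness, for small $\tau$ no unit vector $w$ has $|\langle w,x\rangle|\le\tau$ at $p$ sample points. The resulting continuous map is therefore within $p/\sqrt n$ of $b_n(c_w)$, and it has a zero $w_\tau\in\Delta$.

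Along a sequence $\tau\to0$, let $w_\tau\to w$ and let all weights converge. Off the hyperplane $w^\perp$, the limiting weights equal $c_w$. Every sample has the same total weight $T$.

Suppose that sample $i$ has $N_i$ points on the positive side and $m_i$ points on the hyperplane. Then $N_i\le\lfloor T\rfloor\le N_i+m_i$. The points on the hyperplane are linearly independent, so an arbitrarily small perturbation of $w$ gives them any prescribed signs. Choose the signs so that every sample has $\lfloor T\rfloor$ positive points. ∎

### Proof of Theorem 4.3

Let $f=c_e$ and write $B(w)=B(c_w)$. Each coordinate of $B$ has covariance
$$\frac1{2\pi}\arcsin\langle w,w'\rangle=\frac14-\frac12\rho(w,w').$$
In particular, $|B(e)|=O_P(\sqrt r)$. Fix $a>0$ and put $\delta=ar/p$, so that $\delta\to0$.

**Step 1: the lower bound.** Apply Lemma 4.2 and Gaussian concentration to $\langle u,B\rangle$, for $u$ in an $\eta$-net of $S^{r-1}$ of size at most $(3/\eta)^r$. The largest deviation of a supremum from its mean is $O_P(\sqrt{\delta r\log(3/\eta)})=o_P(\sqrt r)$. Letting $\eta\to0$ gives
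$$\sup_{\rho(w,e)\le\delta}|B(w)-B(e)|\le(\Gamma\sqrt a+o_P(1))\sqrt r .$$
By (2), (3) and a finite grid of values of $a$,
$$p\,\varepsilon_n^*(\theta)\ge\Gamma^{-2}(|b_n(f)|-\theta)_+^2-o_P(r).\tag{4}$$

For the upper bound, fix a small $\eta>0$ and put
$$u=B(e)/|B(e)|,\qquad \beta=(1-\eta)\min\{\theta,|B(e)|\}.$$
We seek $w$ near $e$ with $B(w)=\beta u$. Most coordinates of $w$ will bring $B(w)$ close to this value, and the remaining ones will make the equality exact.

**Step 2: an approximate solution.** Let $q=\lfloor\eta p\rfloor$, and split $\mathbb R^p=\mathbb R^{p-q}\oplus\mathbb R^q$ with $e$ in the first factor. Put $s=\pi\eta^2\delta$ and $U=\{x\in S^{p-q-1}:\rho(x,e)\le\delta\}$. For $x\in U$ and $y\in S^{q-1}$, define
$$w(x,y)=x\cos s+y\sin s,\qquad M(x)=\int B(w(x,y))\,dy,$$
where $dy$ is the uniform probability measure.

The process $M_1-B_1$ on $U$ has variance at most $\eta^2\delta$ and mean squared increments at most $4\rho$. For $t\le\delta$, the set $U$ has a $t$-net of size at most $(3\delta/t)^p$. Dudley's inequality gives $\mathbb E\sup_U|M_1-B_1|\le C\sqrt{\eta\delta p}$. Lemma 4.2 in dimension $p-q$ and Gaussian concentration now show that, with probability tending to one, for both signs,
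$$\sup_{x\in U}\pm\big(M_1(x)-B_1(e)\big)\ge(\Gamma-C\sqrt\eta)\sqrt{ar}.\tag{5}$$

Regress $M$ on $B(e)$, writing $M(x)=\gamma(x)B(e)+\widetilde M(x)$. The covariance formula gives $1-4\delta\le\gamma(x)\le1$. The process $\widetilde M$ is independent of $B(e)$, and its coordinates are i.i.d. with variance at most $2\delta$. Given $B(e)$, the process $\langle u,\widetilde M\rangle$ has the law of $\widetilde M_1$ and is independent of the component of $\widetilde M$ orthogonal to $u$.

Since $\widetilde M_1=M_1-B_1(e)+O_P(\delta)$ uniformly, (5) also applies to $\langle u,\widetilde M\rangle$ after enlarging $C$. The set $U$ is connected. Enlarging $C$ once more, consider the event
$$|B(e)|-\beta\le(\Gamma-C\sqrt\eta)\sqrt{ar}.\tag{6}$$
On this event, except with vanishing probability, the intermediate value theorem gives $x^*\in U$ with $\langle u,M(x^*)\rangle=\beta$. Select $x^*$ measurably as a function of $B(e)$ and $\langle u,\widetilde M\rangle$. By the conditional independence above,
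$$|M(x^*)-\beta u|=O_P(\sqrt{\delta r}).\tag{7}$$

**Step 3: an exact solution.** Let $F(x,y)=B(w(x,y))-M(x)$. The covariances of $B(w(x,y))$ with $B(e)$ and with every $M(x')$ do not depend on $y$. Hence the Gaussian process $F$ is independent of $(B(e),M)$. In particular, $F(x^*,\cdot)$ has the same law as $F(x,\cdot)$ for a fixed $x$.

For fixed $x$, each coordinate of $B(w(x,\cdot))$ has covariance $\psi(\langle y,y'\rangle)$, where
$$\psi(t)=\frac1{2\pi}\arcsin(\cos^2s+t\sin^2s).$$
The Taylor coefficients of $\psi$ are nonnegative. For large $p$, the linear coefficient satisfies
$$\kappa^2:=\psi'(0)=\frac{\sin s}{2\pi\sqrt{1+\cos^2s}}\ge\frac{\eta^2\delta}4 .$$
After enlarging the probability space, we may therefore write
$$F(x^*,y)=\kappa Jy+R(y)-\int R(y')\,dy'.$$
Here $J$ is an $r\times q$ standard Gaussian matrix. The Gaussian field $R$ is independent of $J$, and it has i.i.d. coordinates with mean squared increments at most $\eta^2\delta\,\angle(y,y')$.

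Let $L$ be the $r$-dimensional row space of $J$, with unit sphere $S(L)$. Since $r=o(q)$, with probability tending to one,
$$\inf_{y\in S(L)}\kappa|Jy|\ge\kappa\sqrt q/2\ge\eta^{3/2}\sqrt{\delta p}/5.$$
Conditionally on $J$, Dudley's inequality on $S(L)\times S^{r-1}$ gives $\sup_{S(L)}|R-\int R|=O_P(\sqrt{\delta r})$. Combining these estimates with (7) and $r=o(p)$, we find that on (6), except with vanishing probability,
$$\big\langle B(w(x^*,y))-\beta u,\ Jy\big\rangle>0\qquad\text{for all }y\in S(L).\tag{8}$$

Let $\Delta=\{x^*\cos t+y\sin t:0\le t\le s,\ y\in S(L)\}$, and identify it with the ball of points $ty$ in $L$. By (8), the vector field $J^\top(B-\beta u)$ points outward on the boundary of this ball. By Brouwer's theorem it has a zero. Since $J^\top$ is injective, $B(w)=\beta u$ for some $w\in\Delta$. The inequality in (8) is strict on a compact set, so the same conclusion holds for every continuous map sufficiently close to $B$.

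**Step 4: returning to the samples.** Every $w\in\Delta$ has error at most $(1+\eta^2)\delta$. If $\theta>0$, then $\beta<\theta$, and (2) gives $|b_n(c_w)|\le\theta$ at the solution for large $n$. If $\theta=0$, then $\beta=0$, and (2) shows that Lemma 4.3 applies for large $n$.

In both cases $\varepsilon_n^*(\theta)\le(1+\eta^2)ar/p$ on the event (6), except with vanishing probability. Moreover,
$$|B(e)|-\beta\le(|B(e)|-\theta)_+ +\eta|B(e)|.$$
Taking a fine finite grid of values of $a$ and letting $\eta\to0$ gives the reverse of (4). Finally, $\Gamma^{-2}=\sqrt6/9$, and the limit law follows from (1) with $\mathcal D(f)=1/2$. ∎

### Proof of Theorem 4.4

(a) Condition on the pooled $N=kn$ points, listed in random order. Their division into the $k$ samples is uniform.

Consider a partition induced by $\mathcal G$ whose $m$ largest cells miss more than $\delta N/2$ points. Put $t=\delta N/(4m+4)$. We claim that its cells can be merged into $m+1$ blocks of size at least $t$. This is clear if $m+1$ cells have size at least $t$. Otherwise, the cells smaller than $t$ contain more than $(2m+2)t$ points. Pack them greedily into $m+1$ blocks with sizes in $[t,2t)$, and add all remaining cells to one block.

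Fix one such merging for each partition. Exact alignment requires block $j$ to contain the same number $a_j\ge t/k$ of points from every sample. By Stirling's formula, $(ka)!/(a!)^k\asymp k^{ka}a^{-(k-1)/2}$. The probability of this requirement is therefore at most
$$\frac{\prod_{j=0}^m (ka_j)!/(a_j!)^k}{(kn)!/(n!)^k}\le Cn^{-(k-1)m/2}.$$
There are $O(n^d)$ partitions, and $(k-1)m>2d$. By a union bound, with probability tending to one every exactly aligned encoder takes only $m$ values on at least a fraction $1-\delta/2$ of the points.

The fibers $g^{-1}(z)$ have polynomially many traces on finite sets, so they form a VC class. Uniform convergence transfers the conclusion to $\mathcal D$.

(b) Let $\mathcal X=\mathbb Z_{m+1}\times\mathbb R^{d+1}$, with the product of the uniform and standard Gaussian distributions. Let $U\subset S^d$ be a cap of positive radius and $\rho$-diameter at most $1/2$. For $w\in U$, put
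$$g_w(j,x)=j+c_w(x)\pmod{m+1}.$$
Each $g_w$ is uniform on $m+1$ values. Homogeneous halfspaces in $\mathbb R^{d+1}$ have $O(N^d)$ traces on $N$ points, so the growth exponent is $d$.

Let $H(w)$ be the histogram of $g_w$ on one sample. By Chebyshev's inequality, half of its probability lies on $O(n^{m/2})$ values. Hölder's inequality then gives
$$\Pr(g_w\text{ is exactly aligned})=\sum_h\Pr(H(w)=h)^k\ge n^{-rm/2}/C .\tag{9}$$

Now take $w\ne w'$ and put $t=\rho(w,w')$. Condition on $(j,c_w(x))$ for every point of one sample. This fixes $H(w)$. In passing from $w$ to $w'$, each point changes side independently with probability $t$.

Let $\Phi_j$ be the net number of points with first coordinate $j$ that move from value $j$ to value $j+1$. The $\Phi_j$ are conditionally independent, and each is a difference of independent binomials with parameter $t$. Outside an event of exponentially small probability, every first coordinate occurs at least $n/(2m+2)$ times. Each $\Phi_j$ then has point probabilities at most $C(nt)^{-1/2}$.

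The $j$th coordinate of $H(w')-H(w)$ is $\Phi_{j-1}-\Phi_j$. This difference of histograms and $\Phi_0$ therefore determine $\Phi_1,\dots,\Phi_m$. The multinomial vector $H(w)$ has point probabilities at most $Cn^{-m/2}$, so
$$\max_{h,h'}\Pr\big(H(w)=h,\ H(w')=h'\big)\le Cn^{-m}t^{-m/2}.$$
Conditioning on the first sample, we obtain
$$\Pr(g_w\text{ and }g_{w'}\text{ are exactly aligned})\le Cn^{-rm}t^{-rm/2}.\tag{10}$$

Let $V$ be the surface measure of the set of $w\in U$ for which $g_w$ is exactly aligned. By Cauchy–Schwarz, (9) and (10),
$$\Pr(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\Big(C\iint_{U\times U}\rho(w,w')^{-rm/2}\,dw\,dw'\Big)^{-1}.$$
The right side does not depend on $n$, and it is positive because $rm/2<d$. ∎

### Proof of Corollary 4.2

The class has growth exponent $d=p-1$, and every halfspace has mass $1/2$. If $k-1>2d$, apply Theorem 4.4(a) with $m=1$ and $\delta<1/2$.

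If $k-1<2d$, repeat the proof of Theorem 4.4(b) with $g_w=c_w$ and with $U$ a cap of radius at most $\delta$ around $e$. The histogram is now a single binomial count, and its change is a single net flow. Thus (9) and (10) hold with $m=1$. ∎

## B Technical Tools

**Lemma B.1 (Haussler, 1995; van der Vaart and Wellner, 1996).** Let $\mathcal C$ have VC dimension at most $d$, where $d\ge1$. For $0<t\le1$, every subset of $\mathcal C$ contains a $t$-net in $\rho$ of size at most $(C/t)^d$. The process $\sqrt n(\widehat{\mathcal D}-\mathcal D)$ converges weakly in $\ell^\infty(\mathcal C)$ to a centered Gaussian process $B_1$ with covariance $\mathcal D(cc')-\mathcal D(c)\mathcal D(c')$. On a suitable probability space the convergence is almost sure. Moreover,
$$\mathbb E\sup_{\rho(c,c')\le t}|B_1(c)-B_1(c')|\le C\sqrt{dt\log(e/t)} .$$
The constant $C$ is universal.

**Lemma B.2 (Gaussian inequalities; see Vershynin, 2018).** Let $X$ be a bounded, separable, centered Gaussian process with variances at most $\sigma^2$. Let $N(t)$ be its covering numbers in the $L^2$ metric.

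- *Maximal inequality.* The expected maximum over $N$ indices is at most $\sigma\sqrt{2\log N}$.
- *Dudley.* $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log N(t)}\,dt$.
- *Concentration.* $\Pr(|\sup X-\mathbb E\sup X|>t)\le2e^{-t^2/2\sigma^2}$.
- *Sudakov–Fernique.* If $X'$ is centered Gaussian with $L^2$ increments at least those of $X$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- *Singular values.* For $r\le q$, the least singular value of an $r\times q$ standard Gaussian matrix is at least $\sqrt q-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$.

**Lemma B.3 (Chen and Sen, 2017; the case of full replica symmetry breaking).** Let $\zeta$ be a polynomial with nonnegative coefficients. Suppose that $\zeta'(0)>0$, $\zeta''(0)>0$, $\zeta'(1)<\zeta''(1)$, and $(\zeta'')^{-1/2}$ is concave on $[0,1]$. Let $H_N$ be the centered Gaussian field on $S^{N-1}$ with covariance $\zeta(\langle x,x'\rangle)$. Then
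$$\lim_{N\to\infty}\frac{\mathbb E\max H_N}{\sqrt N}=q_0\sqrt{\zeta''(q_0)}+\int_{q_0}^1\sqrt{\zeta''(q)}\,dq,$$
where $q_0\in(0,1)$ is the unique solution of $\zeta'(q_0)=q_0\zeta''(q_0)$.

Chen and Sen state this for a mixture of degrees at least two with a deterministic external field $h$. The constant term of $\zeta$ does not affect the expected maximum. By rotation invariance and concentration of the norm of a Gaussian vector, the linear term is equivalent to a field with $h^2=\zeta'(0)$.
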